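\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fg}{\mathfrak{g}}

\begin{document}

\title{Identification of Invertibility for Observation-Driven Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A non-invertible Gaussian moving average has the same law as an invertible one. A fitted filter can therefore be invertible, and describe the data perfectly, while the true time-varying parameter cannot be recovered. We determine when this happens in nonlinear observation-driven models. For regular analytic models with a scalar time-varying parameter, a non-invertible model is observationally equivalent to an invertible one, of any continuous functional form and any finite dimension, if and only if it belongs to one of two explicit families. Outside these families, invertibility is a property of the law of the data, and every correctly specified invertible model determines the true time-varying parameter. We also give a criterion for vector-valued parameters and a consistent test. The results cover the Student's $t$ location model and the EGARCH model.
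\end{abstract}

\section{Introduction}

In an observation-driven model, the distribution of the next observation depends on a time-varying parameter that is updated recursively from the data \citep{cox}. Familiar examples are the EGARCH model of \cite{nelson}, the score-driven models of \cite{ckl} and the location model of \cite{hl}. Estimation and forecasting rest on invertibility, which is the possibility of recovering the time-varying parameter from past observations.

\cite{sm} established invertibility under a contraction condition that involves the unknown law of the data. \cite{win} imposed a sample version of this condition in the EGARCH model. \cite{bgkw} developed this idea for a general class of possibly misspecified models and proposed a test of the condition. \cite{ct} studied local invertibility, and \cite{sorokin} proved that stationary EGARCH models can fail to be invertible.

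These procedures concern the filter that is fitted. They leave open whether the model that generated the data is invertible. \cite{bgkw} suggest treating a non-invertible generating process as a case of misspecification. But such a process might be reproduced exactly by some other, invertible model. The misspecification would then be undetectable, and the filtered path would not be the true one.

For linear models the situation is understood. In the Gaussian case, roots can be flipped without changing the law of the data. In the non-Gaussian case the linear representation is essentially unique \citep{findley,cheng}, and this is the basis for tests of invertibility such as that of \cite{cce}. We know of no counterpart for nonlinear models. The identifiability theory of \cite{drs} assumes invertibility and compares members of one parametric family. Even for a linear generating process, the classical theorems do not exclude a nonlinear invertible representation.

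We solve this problem for analytic models with a scalar time-varying parameter, under the regularity conditions of Section \ref{sec3}. The competing model is only required to be continuous and finite-dimensional. A non-invertible model can be imitated in exactly two cases. In the first, a change of coordinate makes the recursion affine and the log-density polynomial, up to a telescoping term. In the second, the density is proportional to the derivative of the recursion. A single zero of this derivative rules out both. For all other models, no choice of density, updating function or number of lags can compensate for a lack of invertibility.

The problem is related to the existence of finite-dimensional filters. \cite{saw} and \cite{fr} connected such filters with exponential families under smoothness assumptions, and \cite{lp} treated systems without state noise. The use of Lie algebras in filtering is due to Brockett and Mitter; see \cite{hms}. In our setting the observations move the state, the updating maps need not be injective, and the conditional law of the state is not known to have a density. We handle these difficulties by counting the singularities of that law with topological dimension theory. We also borrow a maximal rank argument from control theory \citep{js} and the link between observability and filter stability from \cite{vh}. Our computations with first-order operators are global versions of a known local classification \citep{ko}.

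Section \ref{sec2} illustrates the problem and Section \ref{sec3} gives the definitions. The main theorems are in Section \ref{sec4} and the test is in Section \ref{sec5}. Section \ref{sec6} treats specific models and Section \ref{sec7} concludes. Proofs are collected in the Appendix.

\section{Motivation}\label{sec2}

Write the first-order moving average as
\[
y_t=f_t+\varepsilon_t,\qquad f_{t+1}=\alpha(y_t-f_t),
\]
with independent $N(0,\sigma^2)$ errors and $|\alpha|>1$. The parameters $(1/\alpha,\alpha^2\sigma^2)$ give the same law for $\{y_t\}$. Maximum likelihood on an empirical invertibility region converges to this second pair. The fitted filter is invertible and the fitted model is correctly specified. Yet $f_t$ is not a function of past observations.

Non-Gaussian errors do not always remove the problem. Section \ref{secarma} shows that it persists when the error density is proportional to $\exp(-e^4)$. Nonlinear dynamics do not always remove it either. For $f,y\in(0,1)$ and $0<\alpha<1$, take the density and recursion
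\begin{equation}\label{pm}
p(y|f)=1+\alpha(2y-1)(2f-1),\qquad f_{t+1}=f_t-\alpha(2y_t-1)f_t(1-f_t).
\end{equation}
If $f_t$ is uniform, then $f_{t+1}$ is its probability integral transform given $y_t$. Hence the data are independent and uniform, and $f_t$ is independent of all earlier observations. This construction is the posterior matching scheme of \cite{sf}.

We shall see that these examples display the only two mechanisms by which non-invertibility can be concealed.

\section{Invertibility and observational equivalence}\label{sec3}

The data are generated by
\begin{equation}\label{model}
y_t|f_t\sim p(y_t|f_t),\qquad f_{t+1}=\phi(f_t,y_t),\qquad t\in\mathbb Z,
\end{equation}
where $f_t$ lies in a connected open set $\cF\subseteq\R^k$ and $y_t$ in an open set $\cY\subseteq\R^m$. Here $p(\cdot|f_t)$ is the density of $y_t$ given $f_t,f_{t-1},\dots$ and the past $y^{t-1}=(y_{t-1},y_{t-2},\dots)$. No parametric form is assumed. A dot denotes differentiation in $f$. We write $P_\nu$ for the law of $(y_0,y_1,\dots)$ when $f_0$ has law $\nu$, and $P_f$ when $f_0=f$. We use the following conditions.

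\begin{description}
\item[C1:] The functions $p>0$ and $\phi$ are real analytic on $\cF\times\cY$. No map $\phi(\cdot,y)$ is constant, and $y\mapsto\sup_f p(y|f)$ is locally bounded.
\item[C2:] The sequence $\{(f_t,y_t)\}$ is stationary and ergodic. The law of $f_t$ is denoted by $\mu$.
\item[C3:] The map $\nu\mapsto P_\nu$ is injective on probability measures on $\cF$.
\item[C4:] We have $k=1$, and $\mu$ charges every open subinterval of $\cF$. For each $f$, both $\dot\phi(f,y)\ne0$ and $\nabla_y\phi(f,y)\neq0$ for almost every $y$.
\end{description}

In \textbf{C1}, a closed null set can be removed from $\cY$, so leverage terms and absolute values are allowed. Condition \textbf{C3} is the observability condition of \cite{vh}. It excludes parameters that have no effect on the data. It holds for location families whose characteristic function is non-zero on a dense set, and likewise for scale families after taking logarithms. Condition \textbf{C4} says that $\cF$ is not larger than necessary and that the update depends on both arguments. There is no contraction or moment condition.

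Following \cite{tong}, we call the model {\bf invertible} if $f_t$ is a.s.\ a measurable function of $y^{t-1}$. We call it {\bf recursively invertible} if the filter $\hat f_{t+1}=\phi(\hat f_t,y_t)$ satisfies $\hat f_t-f_t\to0$ in probability, for $\mu$-almost every fixed initial value $\hat f_0$. The second property implies the first by stationarity. It is implied in turn by the notions used in \cite{sm} and \cite{bgkw}.

An {\bf invertible representation} of the data consists of a Borel set $\cG\subseteq\R^d$ with $d$ finite, a continuous map $\psi:\cG\times\cY\to\cG$, a jointly continuous conditional density $q$, and a sequence $g_t=G(y^{t-1})\in\cG$ with $G$ measurable, such that
\begin{equation}\label{rep}
y_t|y^{t-1}\sim q(y_t|g_t),\qquad g_{t+1}=\psi(g_t,y_t).
\end{equation}
Thus it is any correctly specified invertible observation-driven model. Lags of the observations and of the parameter can be included in $g_t$. Recursive invertibility of a representation is defined as above. Continuity cannot be replaced by measurability, since the whole past can be coded measurably in one real number.

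Let $\nu_t$ be the conditional law of $f_t$ given $y^{t-1}$. The model is invertible when $\nu_t$ is a point mass. Our first result shows that otherwise it has no atoms at all.

\begin{proposition}\label{atoms}
Assume \textbf{C1}--\textbf{C3}.
\begin{enumerate}
\item[(i)] If the model is not invertible, then $\nu_t$ is a.s.\ atomless.
\item[(ii)] If $k=1$ and $|\dot\phi|\le1$ everywhere in some coordinate, then the model is invertible.
\end{enumerate}
\end{proposition}

By a coordinate we mean an analytic diffeomorphism $x=x(f)$ of $\cF$ onto an interval. We keep the symbols $\cF$, $p$ and $\phi$ for the model written in terms of $x$.

\section{Identification of invertibility}\label{sec4}

\subsection{Models with an invertible representation}

A model with $k=1$ is of {\bf polynomial type} if, in some coordinate, $\cF=\R$ and
\begin{equation}\label{typeP}
\phi(x,y)=b(y)x+s(y),\qquad p(y|x)=e^{R(x,y)}\,\frac{H(\phi(x,y))}{H(x)},
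\end{equation}
where $H>0$ is analytic and the functions $R(\cdot,y)$ are polynomials of degree at most some $r<\infty$. It is of {\bf Jacobian type} if, in some coordinate and for some function $a$,
\begin{equation}\label{typeJ}
p(y|x)=a(y)\,|\dot\phi(x,y)|.
\end{equation}
The Gaussian moving average is of polynomial type and (\ref{pm}) is of Jacobian type. The following theorem is our main result.

\begin{theorem}\label{main}
Assume \textbf{C1}--\textbf{C4} and suppose that the model is not invertible. Then the data admit an invertible representation if and only if the model is of polynomial type or of Jacobian type.
\end{theorem}

The proof constructs the representation in both cases. In the polynomial case $\nu_t$ has density $He^{Q_t}$ on an interval, with $Q_t$ a polynomial. In the Jacobian case $\nu_t$ is uniform on an interval. The two types thus correspond to the exponential and uniform families in the theory of sufficient statistics.

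\begin{remark}\label{check}
For both types, $\dot\phi$ never vanishes. Moreover, in the original coordinate the analytic function $\kappa=\ddot x/\dot x$ satisfies
\begin{equation}\label{kappa}
\kappa(\phi)\dot\phi+\ddot\phi/\dot\phi-\kappa=\epsilon\,\dot p/p,
\end{equation}
with $\epsilon=0$ for the polynomial type and $\epsilon=1$ for the Jacobian type. This follows by logarithmic differentiation. A model is therefore of neither type if $\dot\phi$ has a zero, or if (\ref{kappa}) has no solution for either value of $\epsilon$.
\end{remark}

For vector-valued parameters we have a sufficient criterion. For a finite sequence of observations $w=(y_1,\dots,y_n)$, let $\Phi_w(f)$ be the result of running the recursion along $w$ from $f$.

\begin{description}
\item[V1:] For every $N$ and all distinct $x_1,\dots,x_N\in\cF$, the derivative of $w\mapsto(\Phi_w(x_1),\dots,\Phi_w(x_N))$ has rank $kN$ at some $w$.
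\item[V2:] For each $f\in\cF$ there is $y\in\cY$ with $\det\dot\phi(f,y)=0$.
\end{description}

Condition \textbf{V1} says that the data can move different filter paths independently. Condition \textbf{V2} is the analogue of a zero of $\dot\phi$. Both depend on the updating function alone.

\begin{theorem}\label{vector}
Assume \textbf{C1}--\textbf{C3}, \textbf{V1} and \textbf{V2}. Then the data admit an invertible representation if and only if the model is invertible.
\end{theorem}

\subsection{Recovery of the time-varying parameter}

We call a model {\bf rigid} if it satisfies \textbf{C1}--\textbf{C4} and is of neither type, or if it satisfies the conditions of Theorem \ref{vector}. To treat recursive invertibility we add one condition, which holds for location and scale families.

\begin{description}
\item[C5:] If $f,f_1,f_2,\ldots\in\cF$ and $p(\cdot|f_j)\to p(\cdot|f)$ pointwise, then $f_j\to f$.
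\end{description}

\begin{corollary}\label{cor}
Let the model be rigid and let (\ref{rep}) be any invertible representation. Then the model is invertible. There are a set $\cG_0\subseteq\cG$, invariant under all $\psi(\cdot,y)$ and containing $g_t$ a.s., and a map $F:\cG_0\to\cF$ such that
\[
f_t=F(g_t)\ \text{a.s.},\qquad q(y|g)=p(y|F(g)),\qquad F(\psi(g,y))=\phi(F(g),y).
\]
Under \textbf{C5} the map $F$ is continuous, and if the representation is recursively invertible then so is the model.
\end{corollary}

An invertible model that fits the data exactly must therefore contain the true recursion and the true path.

\section{A test for the data generating process}\label{sec5}

Consider a family of fitted models $(q_\theta,\psi_\theta)$, each continuous and finite-dimensional, indexed by a compact set $\Theta$. Suppose that each recursion has a stationary solution $g_t(\theta)=G_\theta(y^{t-1})$. Put $l_t(\theta)=\log q_\theta(y_t|g_t(\theta))$, and let $\hat l_t(\theta)$ be its version computed from an initial value. Let $\hat\Theta_n$ be an estimated parameter region and $p^o(y_t|y^{t-1})$ the true predictive density.

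\begin{description}
\item[T1:] Almost surely, $\hat\Theta_n\subseteq\Theta$ for large $n$, $l_0$ is continuous, and $\sum_t\sup_\Theta|\hat l_t-l_t|<\infty$. Moreover, $E\sup_\Theta l_0^+<\infty$ and $E|\log p^o(y_0|y^{-1})|<\infty$.
\end{description}

These are the properties on which \cite{bgkw} base their theory for the empirical invertibility region.

We compare the constrained likelihood with a mixture of histogram models, a standard device from universal coding. Fix a positive density $k_0$ with $E|\log k_0(y_0)|<\infty$, and refining finite partitions $\mathcal A_r$ that generate the Borel sets of $\cY$. Let $k_1,k_2,\dots$ enumerate the conditional densities
\[
k_0(y_t)\,c(A_0|A_1,\dots,A_r)\Big/\int_{A_0}k_0,\qquad r\ge1,
\]
where $A_i$ is the cell of $\mathcal A_r$ containing $y_{t-i}$ and $c$ is a positive rational transition probability on the non-null cells. For $t\le r$ we use $k_0$ instead. Define
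\[
m_n=\sum_{j\ge1}2^{-j}\prod_{t=1}^nk_j(y_t|y^{t-1}),\qquad T_n=\log m_n-\sup_{\theta\in\hat\Theta_n}\sum_{t=1}^n\hat l_t(\theta).
\]

\begin{proposition}\label{test}
Assume \textbf{C2} and \textbf{T1}.
\begin{enumerate}
\item[(i)] If some $\theta_0\in\Theta$ is correctly specified and a.s.\ belongs to $\hat\Theta_n$ for large $n$, then $\limsup T_n<\infty$ a.s.
\item[(ii)] If the generating model is rigid and not invertible, then
\[
\inf_{\theta\in\Theta}E[\log p^o(y_0|y^{-1})-l_0(\theta)]>0\qquad\text{and}\qquad\liminf T_n/n>0\ \text{a.s.}
\]
\end{enumerate}
\end{proposition}

The test that rejects when $T_n>\log n$ makes finitely many errors in both situations. Rejection can also be caused by other forms of misspecification. The point of (ii) is that, whichever family is fitted, a rigid non-invertible process is eventually rejected. By Theorem \ref{main}, no test has this guarantee for the two exceptional types.

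\section{Some examples}\label{sec6}

\subsection{Student's $t$ location model}

The model of \cite{hl} is
\begin{equation}\label{tloc}
y_t=f_t+e_t,\qquad f_{t+1}=\omega+\beta f_t+\alpha u(y_t-f_t),\qquad u(e)=\frac{e}{1+|e|^2}.
\end{equation}
We have chosen units in which the independent errors $e_t\in\R^k$ have density proportional to $(1+|e|^2)^{-(v+k)/2}$, with $v>0$.

\begin{proposition}\label{ptloc}
\begin{enumerate}
\item[(i)] For $k=1$, the model is rigid whenever $0<|\beta|<1$ and $\alpha\ne0$. If in addition $E\log|\beta-\alpha u'(e_t)|>0$, then the data have no recursively invertible representation.
\item[(ii)] For $k\ge2$, the model is rigid whenever $0<\beta<1$ and $\alpha>\beta$.
\end{enumerate}
\end{proposition}

The Gaussian version of this model is an ARMA(1,1) model, whose root can always be flipped. Part (i) shows that this possibility is absent for every finite $v$.

\subsection{EGARCH model}

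Let $y_t=e^{f_t/2}\varepsilon_t$ with independent standard normal errors, and
\[
f_{t+1}=\omega+\beta f_t+(\gamma|y_t|+\delta y_t)e^{-f_t/2},\qquad 0<\beta<1,\quad\gamma>|\delta|.
\]
Conditions \textbf{C1}--\textbf{C5} hold with $\cY=\R\setminus\{0\}$ and $\cF=(\omega/(1-\beta),\infty)$. For \textbf{C3}, note that the characteristic function $2^{is}\Gamma(1/2+is)/\Gamma(1/2)$ of $\log\varepsilon_t^2$ has no zeros. The derivative $\dot\phi=\beta-(\gamma|y|+\delta y)e^{-f/2}/2$ has zeros, so the model is rigid.

\citet[Theorems 3.1 and 3.3]{sorokin} proved that the filter is inconsistent from every initial value when
\[
E\log|\beta-(\gamma|\varepsilon_t|+\delta\varepsilon_t)/2|>0.
\]
By Corollary \ref{cor}, every recursively invertible model, of whatever form and order, is then misspecified.

\subsection{ARMA(1,1) model}\label{secarma}

Let $y_t=f_t+\varepsilon_t$ and $f_{t+1}=\beta f_t+\alpha(y_t-f_t)$, with $|\beta|<1<|\beta-\alpha|$. Suppose that the independent errors have a positive, bounded, analytic density $\rho$, a finite logarithmic moment, and a characteristic function that is non-zero on a dense set.

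\begin{proposition}\label{parma}
The data admit a recursively invertible representation if and only if $\log\rho$ is a polynomial.
\end{proposition}

Degree two gives classical root flipping. Higher degrees give nonlinear representations, which the linear uniqueness theorems do not cover. Student's $t$ and logistic errors admit none.

\subsection{A model of Jacobian type}

Model (\ref{pm}) shows that the second family is needed in Theorem \ref{main}. Conditions \textbf{C1} and \textbf{C4} are immediate. The conditional distribution function of $f_0$ given $w=(y_0,\dots,y_{t-1})$ is $\Phi_w$. For each $x$, $\Phi_w(x)$ is a bounded martingale in $t$, and the form of its increments forces the limit to be $0$ or $1$. So $f_0$ is a function of the independent variables $y_0,y_1,\dots$, which gives \textbf{C2}. Under any initial law, $f_1$ is absolutely continuous and is therefore the same function of $y_1,y_2,\dots$. Since $(f_1,y_0)$ determines $f_0$, \textbf{C3} follows.

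The functions $\partial_y\phi(\cdot,y)/\dot\phi(\cdot,y)$ are rational with a pole that moves with $y$, so their span is infinite-dimensional. For a model of polynomial type this span has dimension at most two.

\section{Conclusion}\label{sec7}

Within the class of Section \ref{sec3}, we have described all scalar non-invertible models that can be imitated by an invertible one. For the other models, imposing invertibility is a restriction that the data can refute, and a correctly specified invertible filter determines the true time-varying parameter. The classification assumes an analytic generating model with continuous observations and no further lags. For vector-valued parameters we have given only a sufficient criterion, and a full classification remains open.

\appendix
\section*{Appendix}

We use three classical results.

\begin{description}
\item[Dimension theory] \citep{hw}. A continuous map from a closed $j$-dimensional cube to $\R^d$ has a fibre of topological dimension at least $j-d$. In particular, it is not injective if $j>d$. A subset of $\R^k$ with empty interior has dimension at most $k-1$. Dimension is monotone, and subadditive under products.
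\item[Merging] \citep{bd}. If $P\ll P'$ are laws of $(y_0,y_1,\dots)$, then the total variation distance between their conditional laws of the future, given $y_0,\dots,y_{t-1}$, tends to zero $P$-a.s.
\item[Lie's theorem] \citep[Chapter 2]{olver}. Consider a finite-dimensional Lie algebra of analytic vector fields on an interval, with no common zero. Near each point there is a coordinate $z$ in which it is spanned by the first one, two or three of $\partial_z$, $z\partial_z$, $z^2\partial_z$.
\end{description}

We call $w\in\cY^n$ a word, and $ww'$ denotes $w$ followed by $w'$. Let $L_w(f)$ be the density of $w$ under $P_f$. Let $B_w\nu$ be the image under $\Phi_w$ of the probability measure proportional to $L_w\nu$. Bayes' rule gives $\nu_{t+1}=B_{y_t}\nu_t$. By \textbf{C1}, the integral $\int L_w\,d\nu$ is continuous in $w$, and weakly continuous in $\nu$.

\begin{proof}[Proof of Proposition \ref{atoms}]
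Take $K(x,x')=1\{x=x'\}$ for (i) and $K(x,x')=e^{-|x-x'|}$ for (ii). Put $\mathcal E(\sigma)=\iint K\,d\sigma\,d\sigma$, which is non-negative for signed measures $\sigma$. Let $\bar\nu_0$ be the law of $f_0$ given $y^0$. In both cases, applying $\phi(\cdot,y)$ to the two arguments cannot decrease $K$. Since $E[\bar\nu_0|y^{-1}]=\nu_0$,
\[
E\,\mathcal E(\nu_1)\ge E\,\mathcal E(\bar\nu_0)=E\,\mathcal E(\nu_0)+E\,\mathcal E(\bar\nu_0-\nu_0).
\]
Stationarity gives $\mathcal E(\bar\nu_0-\nu_0)=0$ a.s.

In case (ii) this means $\bar\nu_0=\nu_0$, because $e^{-|x|}$ has a positive Fourier transform. Evaluating $d\bar\nu_0/d\nu_0$ at $f_0$ and using stationarity, we get
\begin{equation}\label{same}
p(y_t|f_t)=\int p(y_t|f)\,\nu_t(df)\quad\text{a.s. for all }t.
\end{equation}
In case (i) it means that $\bar\nu_0$ and $\nu_0$ give each point the same mass. Suppose that $\nu_0$ has atoms with positive probability. The events $\{\nu_t(\{f_t\})>0\}$ then have positive probability and increase with $t$. By \textbf{C2} they have probability one, and (\ref{same}) holds again.

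Multiplying (\ref{same}) over $t$ gives $L_w(f_0)=\int L_w\,d\nu_0$ at $w=(y_0,\dots,y_{n-1})$. This word has a positive density given $(f_0,y^{-1})$, so the equality holds for almost every $w$. Thus $P_{f_0}=P_{\nu_0}$, and $\nu_0$ is the point mass at $f_0$ by \textbf{C3}.
\end{proof}

Given an invertible representation, let $P'_g$ be the law that it generates from $g$. Let $\cP$ be the set of probability measures $\nu$ such that $P_\nu=P'_g$ for some $g\in\cG$. The next two lemmas assume \textbf{C1}--\textbf{C3} and a representation of dimension $d$.

\begin{lemma}\label{factor}
Almost surely $\nu_t\in\cP$. If $\nu\in\cP$, then $B_w\nu\in\cP$ for every $w$, and for each $n$ there is a continuous $\Psi:\cY^n\to\R^d$ such that $\Psi(w)$ determines $B_w\nu$.
\end{lemma}

\begin{proof}
Both $P_{\nu_t}$ and $P'_{g_t}$ are the law of the future given $y^{t-1}$. If $P_\nu=P'_g$, their finite-dimensional densities agree everywhere by continuity. Divide the identity at $ww'$ by the identity at $w$. This gives $P_{B_w\nu}=P'_{\Psi(w)}$, where $\Psi(w)$ is obtained by running $\psi$ along $w$ from $g$. Now apply \textbf{C3}.
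\end{proof}

Call $x$ a \emph{singular point} of $\nu$ if $\limsup_{r\to0}r^{-k}\nu\{f:|f-x|<r\}=\infty$. By Lebesgue's differentiation theorem, the singular points form a null set that carries the singular part of $\nu$. If $x$ is singular for $\nu$, then $\Phi_w(x)$ is singular for $B_w\nu$, since $\Phi_w$ is locally Lipschitz and $L_w$ is positive and continuous.

\begin{lemma}\label{sing}
Let $x_1,\dots,x_N$ be singular points of $\nu\in\cP$. If $w\mapsto(\Phi_w(x_i))_{i\le N}$ has rank $kN$ at some word, then $N\le d$.
\end{lemma}

\begin{proof}
This map is injective on some embedded $kN$-dimensional cube of words. On that cube, $\Psi$ has a compact fibre $Z$ of dimension at least $kN-d$. All $w\in Z$ give the same measure $B_w\nu$. Each set $Z_i=\{\Phi_w(x_i):w\in Z\}$ consists of singular points of this measure, so it has empty interior. As $Z$ embeds in $\prod_iZ_i$, we get $kN-d\le(k-1)N$.
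\end{proof}

From here to the end of the proof of Theorem \ref{main}, assume \textbf{C1}--\textbf{C4}. A meromorphic function is a ratio of analytic functions on $\cF$. Define $U_wu=L_w\cdot(u\circ\Phi_w)$, so that $U_{ww'}=U_wU_{w'}$. Differentiation in $w$ along a direction $\eta$ gives
\[
\partial_\eta U_w=D_\eta U_w,\qquad D_\eta=\frac{\partial_\eta\Phi_w}{\dot\Phi_w}\Big(\partial_f-\frac{\dot L_w}{L_w}\Big)+\frac{\partial_\eta L_w}{L_w}.
\]
Let $\cD(w)$ be the vector space of the operators $D_\eta$, and $\fg(w)$ the space of their first-order parts. These spaces do not depend on the coordinate. For $D=X\partial_f+h$ with meromorphic coefficients, put
\begin{equation}\label{adj}
A_wD=\frac{X\circ\Phi_w}{\dot\Phi_w}\Big(\partial_f-\frac{\dot L_w}{L_w}\Big)+h\circ\Phi_w,\qquad\text{so that}\quad(A_wD)U_w=U_wD.
\end{equation}
The map $A_w$ is linear and injective, and preserves commutators. On first-order parts it acts by pull-back under $\Phi_w$. For $V=\cD$ and for $V=\fg$, the product rule gives
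\begin{equation}\label{cocycle}
V(ww')=V(w)+A_wV(w').
\end{equation}

\begin{lemma}\label{bounded}
Let $V$ stand for $\cD$ or $\fg$, and suppose that $\dim V(w)$ is bounded over all words. Then one of these spaces, denoted by $V$, contains all the others, and $A_wV=V$ for all $w$. Its elements have analytic coefficients, their first-order parts have no common zero, and $\dot\phi$ has no zero. In the case of $\cD$, this space is a Lie algebra.
\end{lemma}

\begin{proof}
If $w$ and $w'$ attain the maximal dimension, then (\ref{cocycle}) gives $V(w)=A_wV(w')$. Since $A_w$ is injective, all maximal words $w'$ give the same space $V$. For arbitrary $w$ and maximal $w'$, the word $ww'$ is maximal, so $V=V(w)+A_wV$. This proves the first claim.

Let $Z$ be the set of points at which some coefficient has a pole or all first-order parts vanish. It is countable, as $V$ is finite-dimensional and has a non-zero first-order part by \textbf{C4}. For any $f$, \textbf{C4} provides $y$ with $\dot\phi(f,y)\ne0$ and $\phi(f,y)\notin Z$. Then $V=A_yV$ shows that $f\notin Z$. So $Z$ is empty. A zero of $\dot\phi(\cdot,y)$ would now create a pole in $A_yV$, so there is none.

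Finally, take $D\in\cD$ and a maximal $w$. Differentiating $(A_wD)U_w=U_wD$ gives $[D_\eta,A_wD]=\partial_\eta(A_wD)$, which lies in the finite-dimensional space $\cD$. Both $D_\eta$ and $A_wD$ range over all of $\cD$.
\end{proof}

\begin{lemma}\label{mono}
If the model is not invertible and the data admit an invertible representation, then every $\phi(\cdot,y)$ is strictly monotone.
\end{lemma}

\begin{proof}
By Lemma \ref{bounded} we may assume that $\dim\fg(w)$ is unbounded. Put $N=d+1$. Choose $w$ and $\eta_1,\dots,\eta_N$ such that the functions $\partial_{\eta_i}\Phi_w$ are linearly independent, and set
\[
\Delta(x_1,\dots,x_N)=\det[\partial_{\eta_i}\Phi_w(x_j)].
\]
This analytic function is not identically zero. By Lemma \ref{sing}, it vanishes at every $N$-tuple of singular points of a member of $\cP$. Independent analytic functions remain independent on any uncountable set. Hence each member of $\cP$ has at most countably many singular points. Being atomless, $\nu_t$ is therefore absolutely continuous.

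Suppose that some $\phi(\cdot,y)$ is not monotone. Then $\dot\phi(\cdot,y)$ changes sign for all $y$ in an open set. Each zero has a finite order $j$ in $f$. The implicit function theorem, applied to $\partial_f^j\phi$, shows that the zeros are covered by countably many graphs $f=c(y)$ of analytic functions on balls. For one of them, $\dot\phi(c(y),y)=0$ on a set of positive measure, hence on the whole ball $O$. By \textbf{C4}, $c$ is not constant. Shrinking $O$, we may assume that $\nabla c\ne0$ on $O$.

Let $E_t$ be the event that $y_t\in O$ and $\nu_t$ has positive upper density at $c(y_t)$. Since $\mu(c(O))>0$, with positive probability $\nu_t$ has positive density on a non-null subset of $c(O)$. The preimage of this subset under $c$ is non-null, and $y_t$ has a positive density given the past. Thus $P(E_t)>0$. By ergodicity there are fixed times $t_1,\dots,t_N$, with $t_{j+1}\ge t_j+2$, such that $\bigcap_jE_{t_j}$ has positive probability. Put $T=t_N+2$ and
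\[
z_j=\Phi_{(y_{t_j},\dots,y_{T-1})}\big(c(y_{t_j})\big).
\]
An interval of length $r$ around a critical point is mapped into one of length $O(r^2)$. On $\bigcap_jE_{t_j}$, all the $z_j$ are therefore singular points of $\nu_T$, and $\Delta(z_1,\dots,z_N)=0$.

Now regard $(z_j)$ as an analytic function of $(y_{t_1},\dots,y_{T-1})$ on the open set where all $y_{t_j}\in O$. For $i<j$, $z_j$ does not depend on $y_{t_i+1}$. Its gradient in $y_{t_j+1}$ is a product of one factor $\nabla_y\phi$ and factors $\dot\phi$. Each factor is evaluated at an observation and at a state that depends only on earlier observations. By \textbf{C4} and Fubini's theorem, this gradient is non-zero almost everywhere. The map thus has rank $N$ almost everywhere, so the preimage of the null set $\{\Delta=0\}$ is null. Since the observations have a joint density, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, necessity]
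Suppose that an invertible representation exists. Let $\cP_0$ be the set of atomless members of $\cP$. It is non-empty by Proposition \ref{atoms}. By Lemma \ref{mono}, every $\Phi_w$ is strictly monotone, so $B_w$ preserves $\cP_0$. We distinguish three cases.

\medskip\noindent
\textbf{(S1)} \emph{If $\dim\cD(w)$ is unbounded, then the model is of Jacobian type.}

Fix $w_0$ with $\dim\cD(w_0)>2d+2$ and let $\nu\in\cP_0$. For smooth $u$ with compact support in $\Phi_{w_0}(\cF)$, put
\[
I_u(w)=\int U_wu\,d\nu=\Big(\int L_w\,d\nu\Big)\int u\,d(B_w\nu).
\]
By monotonicity, $U_wu$ is supported in a fixed compact set for $w$ near $w_0$. Hence $I_u$ is smooth there. By Lemma \ref{factor}, all the $I_u$ factor through the continuous map $w\mapsto(\Psi(w),\int L_w\,d\nu)\in\R^{d+1}$. Their gradients at $w_0$ span a space of dimension at most $d+1$, since otherwise this map would be injective on a $(d+2)$-dimensional cube.

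Every smooth $\chi$ with compact support in $\{\dot\Phi_{w_0}\ne0\}$ equals $U_{w_0}u$ for some such $u$. So, for all $\eta$ in a subspace of codimension at most $d+1$,
\begin{equation}\label{ode}
\int D_\eta\chi\,d\nu=0\quad\text{for all such }\chi.
\end{equation}
Given any two members of $\cP_0$, there is thus a non-zero $D_\eta=X\partial_f+h$ that satisfies (\ref{ode}) for both. We have $X\not\equiv0$, since otherwise $\nu$ would be carried by a countable set. Equation (\ref{ode}) says that $(X\nu)'=h\nu$ in the sense of distributions. Remove the discrete set of zeros of $X$ and $\dot\Phi_{w_0}$. On each remaining interval, $\nu$ is either zero or has a positive analytic density with logarithmic derivative $\kappa=(h-\dot X)/X$. At least one interval has positive mass, so $\nu$ determines the meromorphic function $\kappa$ by the identity theorem. Consequently $\kappa$ is the same for all members of $\cP_0$.

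Apply this to $\nu$ and $B_y\nu$. Their densities $\varrho$ and $\varrho_y$ satisfy $\varrho_y(\phi)|\dot\phi|\propto p\,\varrho$. Logarithmic differentiation gives (\ref{kappa}) with $\epsilon=1$, first on an interval and then on $\cF$. For any $f$, choose $y$ such that $\dot\phi(f,y)\ne0$ and $\phi(f,y)$ is not a pole of $\kappa$. Then (\ref{kappa}) shows that $f$ is not a pole. So $\kappa$ is analytic, and (\ref{kappa}) then shows that $\dot\phi$ has no zero. In the coordinate with $\dot x=\exp\int\kappa$, integration of (\ref{kappa}) gives (\ref{typeJ}).

\medskip
In the remaining cases $\dim\cD(w)$ is bounded. We adjoin the constants to the Lie algebra $\cD$ of Lemma \ref{bounded}. Its first-order parts form the Lie algebra $\fg$, of dimension at most three by Lie's theorem. Let $M$ be the space of its elements of order zero. We need two observations.

First, the maps $\phi(\cdot,y)$ cannot all be linear fractional in a coordinate $z$ with range $(0,\infty)$. A linear fractional self-map $z'=(a_1z+a_2)/(a_3z+a_4)$ of $(0,\infty)$ can be written with $a_i\ge0$, and then
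\[
\Big|\frac{d\log z'}{d\log z}\Big|=\Big|\frac{a_1z}{a_1z+a_2}-\frac{a_3z}{a_3z+a_4}\Big|\le1.
\]
Proposition \ref{atoms}(ii) would make the model invertible.

Second, suppose that $\partial_x+h_0\in\cD$ in some coordinate $x$. Put $H=\exp\int h_0$ and $\tilde p(y|x)=p(y|x)H(x)/H(\phi(x,y))$. The conjugate algebra $\tilde\cD=H\cD H^{-1}$ contains $\partial_x$. It is invariant under (\ref{adj}) with $\tilde p$ in place of $p$. In particular,
\begin{equation}\label{gauge}
\dot\phi^{-1}(\partial_x-\partial_x\log\tilde p)\in\tilde\cD.
\end{equation}

\medskip\noindent
\textbf{(S2)} \emph{If $\dim\fg\le2$, then the model is of polynomial type.}

By Lie's theorem, either $\fg$ or $[\fg,\fg]$ is spanned by a single vector field without zeros. Choose the coordinate in which this field is $\partial_x$. Its span is invariant under each $A_y$, so $\phi(x,y)=b(y)x+s(y)$. Any interval other than $\R$ is a linear fractional image of $(0,\infty)$, so $\cF=\R$ by the first observation. By Proposition \ref{atoms}(ii), $b=b(y^*)$ satisfies $|b|>1$ for some $y^*$. Place the origin at the fixed point of $\phi(\cdot,y^*)$.

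The finite-dimensional space $M$ is invariant under $h(x)\mapsto h(bx)$. Let $\zeta$ be the characteristic polynomial of this operator. The Taylor coefficients of $h\in M$ satisfy $\zeta(b^j)h_j=0$, and the numbers $b^j$ are distinct. So $M$ consists of polynomials of bounded degree. By (\ref{gauge}), $\partial_x\log\tilde p\in M$ for every $y$. This gives (\ref{typeP}) with $R=\log\tilde p$.

\medskip\noindent
\textbf{(S3)} \emph{The case $\dim\fg=3$ cannot occur.}

Here $\fg$ is isomorphic to $\mathfrak{sl}_2(\R)$. Take an element whose adjoint action has eigenvalues $0,\pm i$. It has no zero: in a Lie coordinate centred at a zero, its adjoint action would be a real triangular matrix. Choose the coordinate in which it is $\partial_x$. Then $\fg$ is spanned by $\partial_x$, $\cos x\,\partial_x$ and $\sin x\,\partial_x$. In terms of $z=\tan(x/2)$, it is spanned by $\partial_z$, $z\partial_z$ and $z^2\partial_z$.

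Invariance of $\fg$ means that, locally in $z$, the functions $1/\dot\phi$, $\phi/\dot\phi$ and $\phi^2/\dot\phi$ are polynomials of degree at most two. So $\phi$ is rational and $\phi^2$ has degree at most two, which makes $\phi$ linear fractional in $z$. By analytic continuation, $\phi(x+2\pi,y)=\phi(x,y)\pm2\pi$ whenever both sides are defined, and $\dot\phi$ has period $2\pi$ in $x$.

If the $x$-interval $\cF$ is shorter than $2\pi$, this contradicts the first observation. If its length is $2\pi$, we may take $\cF=(-\pi,\pi)$. Then $z$ ranges over $\R$, all the $\Phi_w$ are affine in $z$, and $\dim\fg\le2$. So $\cF$ is longer than $2\pi$.

We next find the density. If $h\in M$ were not constant, the functions $(z^2\partial_z)^jh\in M$ would vanish to strictly increasing finite orders at the centre of a Lie coordinate. Hence $M=\R$. It follows that $[\cD,\cD]$ is spanned by three commutators and projects isomorphically onto $\fg$. It is invariant under each $A_y$. Choose $\partial_x+h_0$ in $[\cD,\cD]$ in the second observation, so that (\ref{gauge}) lies in $[\tilde\cD,\tilde\cD]$. Since $\partial_x$ acts on this algebra with eigenvalues $0,\pm i$, its complexification is spanned by $\partial_x$, an operator $W=e^{ix}(\partial_x+c)$ with $c\in\mathbb C$, and $\bar W$. Now $[W,\bar W]=-2i\partial_x-i(c+\bar c)$, which forces $c=i\sigma$ with $\sigma$ real. Thus every element has the form $X\partial_x+\sigma\dot X$. Comparison with (\ref{gauge}) gives $\partial_x\log\tilde p=\sigma\ddot\phi/\dot\phi$, that is,
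\begin{equation}\label{proj}
p(y|x)=a(y)|\dot\phi(x,y)|^\sigma H(\phi(x,y))/H(x).
\end{equation}

Fix $x^*\in\cF$ such that neither of $x^*\pm2\pi$ is an endpoint of $\cF$. By \textbf{C2} and \textbf{C4}, there is $x$ with $x,x+2\pi\in\cF$ such that $x^*$ is $P_x$-a.s.\ a limit point of the path $f_t$. The path started from $x+2\pi$ and driven by the same data is $f_t'=f_t\pm2\pi\in\cF$. Along a subsequence, $(f_t,f_t')\to(x^*,x^{**})$, where $x^{**}=x^*\pm2\pi$ lies in $\cF$. By (\ref{proj}), the likelihood ratio of $P_{x+2\pi}$ to $P_x$ after $t$ observations is a constant multiple of $H(f_t')/H(f_t)$. This martingale converges, and its limit is positive because of the subsequence. Hence $P_x\ll P_{x+2\pi}$. Merging shows that the distance between $P_{f_t}$ and $P_{f_t'}$ tends to zero. Passing to the limit in the finite-dimensional densities gives $P_{x^*}=P_{x^{**}}$, contrary to \textbf{C3}.
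\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, sufficiency]
Work in the coordinate of (\ref{typeP}) or (\ref{typeJ}). In the Jacobian case put $H=1$ and $r=0$. Let $\cC$ be the set of probability measures with density $He^Q1_I$, where $Q$ is a polynomial of degree at most $r$ and $I\subseteq\cF$ is an open interval. Let $g\in\R^{r+3}$ list the coefficients of $Q$ and the arctangents of the endpoints of $I$, and let $\cG$ be the Borel set of such vectors. Put $q(y|g)=\int_Ip(y|x)H(x)e^{Q(x)}dx$. This function is continuous by Scheff\'e's lemma and \textbf{C1}.

The map $B_y$ preserves $\cC$. It replaces $I$ by $\phi(I,y)$ and $Q$ by $Q^+$, where
\[
Q^+(\phi(x,y))=Q(x)+R(x,y)-\log|b(y)|-\log q(y|g)
\]
in the polynomial case, and $Q^+=Q+\log a(y)-\log q(y|g)$ in the Jacobian case. This defines a continuous map $\psi$. For the endpoints, note in the first case that $b$ is continuous and non-zero. In the second case $I$ is bounded and $|\dot\phi|=p/a$ is bounded locally uniformly in $y$, so $\phi$ extends continuously to finite endpoints of $\cF$. It remains to prove that $\nu_t\in\cC$ a.s., for then its parameter $g_t$ satisfies (\ref{rep}).

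We first show that an atomless probability measure $\nu$ in the weak closure $\bar\cC$ belongs to $\cC$. Let $He^{Q_j}1_{I_j}$ converge weakly to $\nu$. Along a subsequence the endpoints of $I_j$ converge to those of an interval $I$, and $\nu(I)=1$. Let $s_j$ be the norm of the non-constant part of $Q_j$. Suppose that $s_j\to\infty$ along a subsequence. We may assume that $(Q_j-Q_j(0))/s_j$ converges to a non-constant polynomial $S$. The support of $\nu$ has infinitely many points in $I$, so it contains two with $S(x_1)<S(x_2)$. The ratio of the approximating masses of small neighbourhoods of $x_1$ and $x_2$ tends to zero. Then $x_1$ is not in the support, a contradiction. So $s_j$ is bounded. Convergence of the mass of a compact subinterval of positive $\nu$-measure bounds $Q_j(0)$ as well. Passing to a convergent subsequence gives $\nu\in\cC$.

Next, choose a point at which $\nabla_y\phi\ne0$. For $f$ near this point, the transition law of the parameter dominates a fixed multiple of Lebesgue measure on a fixed interval. By \textbf{C4} and stationarity, so does $\mu$. Hence there are $\nu^*\in\cC$ and $C<\infty$ with $\nu^*\le C\mu$. Let $P^*$ have density $(d\nu^*/d\mu)(f_0)$ with respect to the stationary law $P$. With $w_t=(y_0,\dots,y_{t-1})$, consider under $P^*$ the triple of random measures
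\[
(B_{w_t}\nu^*,\ B_{w_t}\mu,\ \nu_t).
\]
The first component is the law of $f_t$ given $w_t$ under $P^*$, and the second is the same law under $P$. Each component has mean at most $C\mu$, so the triples are tight. Let $(\xi_1,\xi_2,\xi_3)$ be a subsequential limit in distribution.

We have $\xi_1\in\bar\cC$. Merging, applied to $P_{\nu^*}\ll P_\mu$, gives $P_{\xi_1}=P_{\xi_2}$, so $\xi_1=\xi_2$ by \textbf{C3}. The law of $f_0$ given $y_{-t},\dots,y_{-1}$ converges weakly to $\nu_0$ by martingale convergence. Together with stationarity and $P^*\le CP$, this gives $\xi_2=\xi_3$. The law of $\xi_3$ is at most $C$ times that of $\nu_0$, so $P(\nu_0\in\bar\cC)\ge1/C$. Since $\nu_0$ is atomless, $P(\nu_0\in\cC)>0$. The events $\{\nu_t\in\cC\}$ increase with $t$, so they have probability one by \textbf{C2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{vector}]
An invertible model is its own representation. Conversely, suppose that a representation exists and the model is not invertible. Then $\cP$ has an atomless member $\nu$.

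Call $x$ \emph{charged} for a measure if it is singular, or if it is a Lebesgue density point of a set $A$ on which the measure dominates a positive multiple of Lebesgue measure. By the Lebesgue decomposition, $\nu$-almost every point is charged. If $x$ is charged for $\nu$, then $\Phi_w(x)$ is charged for $B_w\nu$, and it is singular when $\det\dot\Phi_w(x)=0$. This is clear for singular points and for local diffeomorphisms. In the remaining case, put $E_K=\{\xi:|\xi|\le K,\ |\dot\Phi_w(x)\xi|\le1/2\}$. For small $r$, the set $x+rE_K$ is mapped into the ball of radius $r$ around $\Phi_w(x)$. Its intersection with $A$ has volume asymptotic to $r^k\operatorname{vol}(E_K)$, and $\operatorname{vol}(E_K)\to\infty$ as $K\to\infty$.

Start with $N=d+1$ distinct charged points. By \textbf{V1}, they can be moved by words to any tuple in some open box $O_1\times\dots\times O_N$. Choose $z_1\in O_1$, and by \textbf{V2} a value $y$ with $\det\dot\phi(z_1,y)=0$. A non-constant analytic map takes infinitely many values on every open set. So we can choose the other $z_j\in O_j$ such that all $\phi(z_j,y)$ are distinct. We obtain a member of $\cP$ with $N$ distinct charged points, of which the first is singular. Repeating this for each index gives $N$ distinct singular points. This contradicts \textbf{V1} and Lemma \ref{sing}.
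\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The model is invertible by Theorem \ref{main} or \ref{vector}, so $P'_{g_t}=P_{f_t}$ a.s. Let $\cG_0$ be the set of $g$ such that $P'_g=P_f$ for some $f$, and put $F(g)=f$. This is well defined by \textbf{C3}. The invariance and the identities follow from the proof of Lemma \ref{factor}, applied to point masses. Under \textbf{C5}, continuity of $q$ gives continuity of $F$.

Suppose that $\hat g_0\in\cG_0$ and $\hat g_t-g_t\to0$ in probability. Since the law of $g_t$ does not depend on $t$, we get $F(\hat g_t)-F(g_t)\to0$ in probability. But $F(\hat g_t)$ is the filter of the model started at $F(\hat g_0)$, and $F$ maps the law of $g_t$ to $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{test}]
(i) The ratio $m_n/\prod_{t\le n}p^o(y_t|y^{t-1})$ is a non-negative supermartingale and is a.s.\ bounded. For large $n$, $T_n$ is at most its logarithm plus $\sum_t\sup_\Theta|\hat l_t-l_t|$.

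(ii) Put $L^o=E\log p^o(y_0|y^{-1})$. The quantity $L^o-E\log k_0(y_0)$ is the relative entropy of the law of $(y_0,y^{-1})$ with respect to the product of $k_0$ and the law of $y^{-1}$. It is the limit of the relative entropies on the finite partitions $\mathcal A_r^{r+1}$. Approximating the cell transition probabilities by rational ones gives $\sup_jE\log k_j=L^o$. By the ergodic theorem, $\liminf n^{-1}\log m_n\ge L^o$.

For each $\theta$ we have $El_0(\theta)<L^o$, since equality would give an invertible representation, contrary to Corollary \ref{cor}. We finish with Wald's covering argument. By monotone convergence, each $\theta$ has a neighbourhood $O$ with $E\sup_Ol_0<L^o$. Finitely many of these cover $\Theta$, which proves the first claim. The ergodic theorem and \textbf{T1} then give $\limsup n^{-1}\sup_{\hat\Theta_n}\sum_t\hat l_t<L^o$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ptloc}]
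The stationary solution is $f_t=\omega/(1-\beta)+\alpha\sum_{j\ge0}\beta^ju(e_{t-1-j})$. The Student's $t$ law is a scale mixture of centred normal laws and has a positive characteristic function. So \textbf{C1}--\textbf{C3} and \textbf{C5} hold.

(i) Let $\cF$ be the open interval with centre $\omega/(1-\beta)$ and length $|\alpha|/(1-|\beta|)$. It is invariant and \textbf{C4} holds. Suppose that (\ref{kappa}) has a solution. Letting $y\to\infty$ gives $\kappa(f)=\beta\kappa(\omega+\beta f)$, and iteration gives $\kappa=0$. Then $\beta-\alpha u'(e)$ is constant or proportional to the error density, on an interval and hence on $\R$. This is impossible, since it is not constant and tends to $\beta\ne0$ at infinity. The model is therefore rigid.

The filtering error $\Delta_t=\hat f_t-f_t$ is bounded and satisfies $\Delta_{t+1}=\Delta_tS(\Delta_t,e_t)$, where
\[
S(\Delta,e)=\beta-\alpha\frac{1-e(e-\Delta)}{(1+e^2)(1+(e-\Delta)^2)}.
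\]
Over the common denominator, the numerator is a quartic in $e$ with leading coefficient $\beta$. Its roots depend continuously on $\Delta$, and $z\mapsto E\log|e_t-z|$ is continuous on $\mathbb C$. Hence $\lambda(\Delta)=E\log|S(\Delta,e_t)|$ is continuous, and $\lambda(0)>0$ by assumption. Take $c>0$ such that $A=\{|\Delta_0|>c\}$ has positive probability. If $\Delta_t\to0$ in probability, then
\[
E[1_A\log|\Delta_t/\Delta_0|]=\sum_{s<t}E[1_A\lambda(\Delta_s)]\to\infty.
\]
The left side is bounded above, so the model is not recursively invertible. Now apply Corollary \ref{cor}.

(ii) Take $\cF=\R^k$ and write $\dot\phi=J(y-f)$, so that $\partial_y\phi=\beta I-J(y-f)$. The symmetric matrix $J(e)$ has eigenvalue $\beta-\alpha/(1+|e|^2)$ on $e^\perp$, and eigenvalue $\beta-\alpha(1-|e|^2)/(1+|e|^2)^2$ along $e$. It is singular only on finitely many spheres centred at zero. On the sphere $\Sigma=\{1+|e|^2=\alpha/\beta\}$, the first eigenvalue vanishes and the second does not. This gives \textbf{V2}.

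For \textbf{V1}, choose a word of maximal rank among those that keep the given points distinct. Let $z_1,\dots,z_N$ be their images, and let $(\xi_1,\dots,\xi_N)$ be orthogonal to the range of the derivative. Appending a large $y$ keeps the points distinct and has all $J(y-z_i)$ invertible. As the rank cannot increase,
\[
\sum_i\big(\beta J(y-z_i)^{-1}-I\big)\xi_i=0
\]
for all large $y$, and hence as an identity of rational functions. Let $y$ approach $z_i+e$ with $e\in\Sigma$. For almost every $e$, all terms but the $i$th stay bounded, so $\xi_i$ is parallel to $e$. Since $k\ge2$, this forces $\xi_i=0$. The rank is therefore $kN$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{parma}]
Put $b=\beta-\alpha$ and $l=\log\rho$. Conditions \textbf{C1}--\textbf{C5} hold with $\cF=\R$. The filtering error is $b^t(\hat f_0-f_0)$, so the model is not recursively invertible. If a recursively invertible representation exists, Corollary \ref{cor} shows that the model is of one of the two types.

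For the polynomial type, (\ref{kappa}) reads $b\kappa(bf+\alpha y)=\kappa(f)$. So $\kappa=0$ and the coordinate is affine. Both types therefore give
\[
l(y-f)=R(f,y)+h(bf+\alpha y)-h(f),
\]
with $h$ analytic and $R$ polynomial in $f$ of degree less than some $n$. Differentiating $n$ times in $f$ and putting $e=y-f$, we get
\[
(-1)^nl^{(n)}(e)=b^nh^{(n)}(\beta f+\alpha e)-h^{(n)}(f).
\]
A further derivative in $f$ at fixed $e$ gives $h^{(n+1)}(f)=\beta b^nh^{(n+1)}(\beta f+\alpha e)$. As $\alpha\ne0$, $h^{(n+1)}$ is constant. So $h$ and $l$ are polynomials.

Conversely, let $l$ be a polynomial. Its degree is even and its leading coefficient is negative. The density $\varrho$ of $\mu$ is positive, bounded and uniformly continuous. The conditional density of $f_0$ given $y_{-n},\dots,y_{-1}$, evaluated at $f_0+\Delta$, is proportional to
\[
\frac{\varrho(f_{-n}+b^{-n}\Delta)}{\varrho(f_{-n})}\exp\sum_{j=1}^n\big[l(\varepsilon_{-j}-b^{-j}\Delta)-l(\varepsilon_{-j})\big].
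\]
The coefficients of the polynomial in the exponent converge a.s., and the leading one has a negative limit. The first factor tends to one in probability, uniformly on compact sets, and is bounded by a tight sequence. The expression therefore converges in $L^1(d\Delta)$, in probability. It follows that $\nu_t$ has density $e^{Q_t}$, with $Q_t$ a polynomial of the same degree as $l$.

By Bayes' rule, $Q_{t+1}(bf+\alpha y_t)=Q_t(f)+l(y_t-f)$ up to a constant. The non-constant coefficients of $Q_t$, with the leading one restricted to be negative, thus give an invertible representation. Up to a constant, two solutions of this recursion differ by $D(f_0+b^{-t}(f-f_t))$, where the polynomial $D$ is their initial difference. The non-constant coefficients of this polynomial in $f$ tend to zero in probability, so the representation is recursively invertible.
\end{proof}

\end{document}
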